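# Portfolio optimization with a known default barrier and a notice period

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insider who knows the barrier that triggers a counterparty's default can reach infinite expected utility. The remedy of Hillairet and Jiao is to limit her short sales. We ask whether it is enough instead to make her announce each position a time $h$ in advance. We work in a Cox model with constant asset coefficients and an independent barrier whose density is bounded, continuous and positive. The log-intensity has a bounded drift, and its volatility is bounded above and away from zero.

For logarithmic utility, every $h>0$ gives a finite value, with no regularity assumption on this volatility. We compute the value up to $o(1)$ as $h\to0$: the notice is equivalent to a short-selling limit $\delta\sim c\,h^{-3/4}$, with $c$ explicit. For the utility $x^p/p$, the value is of order $h^{-3p/4}$ for all $p\in(0,1)$ if the volatility is an Itô process with bounded coefficients. If moreover the intensity is driven by a freely traded asset, independent of the Brownian noise of the exposed asset, the value is finite exactly when $p\le 2/3$. For merely measurable volatility, the order $h^{-3p/4}$ persists for small $p$, but for each $p>4/7$ there is a model with infinite value.

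## 1 Introduction

The gain that an investor draws from private information is a classical subject in the theory of enlargement of filtrations. It is related to entropy in Amendinger, Imkeller and Schweizer [2] and to arbitrage in Chau, Runggaldier and Tankov [3]. Hillairet and Jiao [10] study it in the presence of counterparty risk. In their model, the default occurs when a cumulated intensity $\Lambda$ reaches a barrier $L$, and a risky asset then drops. An insider who knows $L$ can sell short just before the drop, so her expected utility is unbounded. They conclude that a limit $\delta$ must be placed on her short positions.

Corporate insiders are often regulated in another way, through trading plans and cooling-off periods. The economics of such rules is analysed in equilibrium models by Lenkey [13] and by Deng, Pan, Yan and Yang [6]. At first sight a delay is useless here, since the insider has known $L$ from the start. But she knows a level and not a date, and to convert one into the other she must observe the intensity. We therefore ask: *can a notice period replace the short-selling limit, and at what rate are the two exchanged?*

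The closest result that we know is due to Agram and Øksendal [1]. They show that a delay makes the logarithmic value finite when the price has a local time drift. Their market has neither an insider nor a default, and they note that their method is specific to the logarithm. In [11], delayed information is given to an investor who does not know the barrier. In Jiao and Kharroubi [12], the private information is a mark attached to the default.

We obtain three answers, in the model described in the abstract.

- For logarithmic utility, any notice suffices. If $\sigma$ is the volatility of the asset and the volatility $\eta$ of the log-intensity is constant, the equivalent limit is
$$\delta\sim 0.647\ldots\times\sigma^{-1}\eta^{-1/2}h^{-3/4}\qquad(h\to0).$$
Theorem 4.1 gives the formula for any predictable $\eta$ bounded above and away from zero.
- For CRRA utility and an Itô volatility with bounded coefficients, the value is of order $h^{-3p/4}$. If the intensity is driven by a second, unregulated asset that is independent of the exposed asset's noise, the notice works if and only if $p\le2/3$ (Theorem 4.3).
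- For CRRA utility and measurable volatility, the notice works for small $p$. It can fail for any $p>4/7$, even without a second asset (Theorem 4.4).

The exponent has a simple heuristic explanation. A time $h$ ahead, the insider locates the default within a window of length $h^{3/2}$. The diffusion risk over this window allows a position of size $(h^{3/2})^{-1/2}$.

For measurable volatility, we rely on the recent kinetic Krylov estimate of Hao and Zhang [9] (see also [14]). For $p$ close to $1$, we need a pointwise density bound that survives the change of probability induced by the insider's own strategy, and we prove it directly.

Section 2 describes the default and the information on which an announcement can be based. Section 3 states the optimization problems and estimates how precisely the default can be forecast. Section 4 solves the problems, and Section 5 gives orders of magnitude.

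## 2 Default model and announced information

Let $(\Omega,\mathfrak A,\mathbb P)$ carry a filtration $\mathbb F$ satisfying the usual conditions. Let $W$ and $B$ be $\mathbb F$-Brownian motions with constant correlation $\rho\in[-1,1]$. The horizon is $T$, and the notice period is $h\in(0,T)$. The constants $c,C>0$ never depend on $h$ or on the strategy. We write $\varphi$ for the standard normal density.

• *The default time*

We set $\Lambda_t=\int_0^t\lambda_s\,ds$ and $\tau=\inf\{t:\Lambda_t\ge L\}$. The following assumption is in force throughout.

**Assumption 2.1.** The barrier $L>0$ is independent of $\mathcal F_\infty$. Its density $g$ is bounded, continuous and positive on $(0,\infty)$. The intensity starts from a positive constant and satisfies
$$d\log\lambda_t=b_t\,dt+\eta_t\,dB_t,$$
where $b$ and $\eta$ are $\mathbb F$-predictable, $b$ is bounded, and $0<\underline\eta\le\eta\le\overline\eta<\infty$.

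In particular, $\lambda$ and $1/\lambda$ have bounded moments of every order on bounded time intervals. The next assumption is used only where it is mentioned.

**Assumption 2.2.** We have $\eta_t=\eta_0+\int_0^t\beta_s\,ds+M_t$, where $\beta$ is bounded and $M$ is a continuous $\mathbb F$-martingale with $d\langle M\rangle_t\le C\,dt$.

• *What the insider can announce*

The insider's filtration $\mathbb G^M$ is the usual augmentation of $(\mathcal F_t\vee\sigma(L))$. By independence, $\mathbb F$-martingales remain $\mathbb G^M$-martingales.

Let $\mathcal P^h$ be the predictable $\sigma$-field of $(\mathcal F_{t-h})$ on $\Omega\times(h,T]$. We call a process *announced* if it has the form $H_t=H_t(L)$, with $H(\cdot)$ measurable for $\mathcal P^h\otimes\mathcal B(\mathbb R)$. Such processes are extended by zero outside $(h,T]$.

Put $D=\{h<\tau\le T\}$. Let $H(\cdot)\ge0$ be $\mathcal F_\infty\otimes\mathcal B(\mathbb R^2)$-measurable. Integrating over the value $l$ of $L$ and substituting $l=\Lambda_t$, we get
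$$\mathbb E[1_DH_\tau(L)]=\mathbb E\int_h^T g(\Lambda_t)\lambda_tH_t(\Lambda_t)\,dt.\tag{2.1}$$

## 3 Insider's optimization problem with a notice period

### 3.1 Strategies and value functions

The bond is the numéraire. Before the default, the exposed asset has return $\mu\,dt+\sigma\,dW_t$, and at $\tau$ it loses a fraction $\gamma\in(0,1)$ of its value. The coefficients are constant, with $\sigma>0$ and $\gamma\mu<\sigma^2$. The last condition says that Merton's logarithmic proportion $\mu/\sigma^2$ survives the default.

A strategy is an announced process $\pi$, the proportion of wealth held in the asset. Announcements do not move prices. We write $A_t=\int_0^t\pi_s^2\,ds$, which is also announced. The strategy is *admissible* if $A_{\tau\wedge T}<\infty$, and $\gamma\pi_\tau<1$ on $D$, almost surely. There is no lower bound on $\pi$.

The before-default wealth and the final wealth are given by
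$$dX^0_t=X^0_t\pi_t(\mu\,dt+\sigma\,dW_t),\quad X^0_0=1,\qquad X^\pi=X^0_{\tau\wedge T}(1-\gamma\pi_\tau1_D).$$
Taking suprema over admissible strategies, we define
$$V_{\log}(h)=\sup_\pi\mathbb E[\log X^\pi],\qquad V_p(h)=\sup_\pi\mathbb E[(X^\pi)^p/p]\quad(0<p<1).$$
The portfolio is closed at $\tau\wedge T$. As in [10], the rule concerns only the before-default problem.

When $\rho=0$, we also consider a market with a second asset. It is default-free, has return $dB_t$, and can be traded without notice. The final wealth is then $X^\pi Z_{\tau\wedge T}$. Here $Z=\mathcal E(\int\vartheta\,dB)$ is a stochastic exponential, with $\vartheta$ any $\mathbb G^M$-predictable process such that $\int_0^T\vartheta_t^2dt<\infty$. We denote the CRRA value in this market by $\widetilde V_p(h)$. Clearly $\widetilde V_p\ge V_p$.

**Lemma 3.1.** *For $r\in(0,1)$ and $t\le\tau\wedge T$,*
$$(X_t^0)^r\le C\,\mathcal E\Big(r\sigma\int\pi\,dW\Big)_t\,e^{-cA_t}.\tag{3.1}$$
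*In particular, $\mathbb E[(X^0_{\tau\wedge T})^re^{cA_{\tau\wedge T}}]\le C$.*

*Proof.* The ratio of $(X^0_t)^r$ to the stochastic exponential is $\exp\big(r\mu\int_0^t\pi_sds-\frac12r(1-r)\sigma^2A_t\big)$. Take $c=r(1-r)\sigma^2/4$ and use $r\mu x-cx^2\le C$. The stochastic exponential is a supermartingale. □

### 3.2 Forecasting the default when the volatility is measurable

We use two known results.

**(K)** *Hao and Zhang [9, Theorem 2.8].* On any filtered space with a Brownian motion $B$, let $\zeta$ be progressively measurable with $\kappa^{-1}\le\zeta\le\kappa$. Set $\dot Y_u=\int_0^u\zeta\,dB$ and $Y_u=\int_0^u\dot Y_s\,ds$. There are $n_0>1$ and $C$, depending only on $\kappa$, such that for every Borel function $F$,
$$\mathbb E\int_0^1|F(u,Y_u,\dot Y_u)|\,du\le C\|F\|_{L^{n_0}([0,1]\times\mathbb R^2)}.$$

**(R)** *Chen and Zhang [4, Theorem 1.1].* For $F\in C_c^\infty(\mathbb R^3)$, let $\Phi(u,y,v)$ be the bounded solution of
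$$\partial_u\Phi+v\,\partial_y\Phi+\tfrac12\partial_v^2\Phi=-F$$
that vanishes for large $u$. Then $\|\partial_v^2\Phi\|_q\le C_q\|F\|_q$ for $1<q<\infty$.

The next lemma combines them by the perturbation method of Stroock and Varadhan [16].

**Lemma 3.2.** *In the setting of (K), let $F$ be $\mathcal F_0\otimes\mathcal B([0,1]\times\mathbb R^2)$-measurable.*

1. *The estimate (K) holds with right-hand side $C(\mathbb E\int|F|^{n_0})^{1/n_0}$.*
2. *If $|F|\le1$, then*
$$\Big|\mathbb E\int_0^1\Big[F(u,Y_u,\dot Y_u)-F\Big(u,\int_0^uB_sds,B_u\Big)\Big]du\Big|\le C\Big(\mathbb E\int_0^1(\zeta_u-1)^2du\Big)^{1/3}.$$

*Proof.* We first prove 2 for deterministic $F$. Put $\epsilon^2=\mathbb E\int_0^1(\zeta_u-1)^2du$. We may assume $0<\epsilon\le1$.

Let $F$ be smooth and supported in $(0,1)\times[-R,R]^2$, with $R\ge1$. By Itô's formula, the expectation on the left equals
$$\tfrac12\,\mathbb E\int_0^1(\zeta_u^2-1)\,\partial_v^2\Phi(u,Y_u,\dot Y_u)\,du.$$
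By the Cauchy–Schwarz inequality, (K) and (R), its modulus is at most $C\epsilon\|F\|_{2n_0}\le C\epsilon R$.

Cutting off a general smooth $F$ at radius $R$ costs at most $CR^{-2}$, by Chebyshev's inequality. We take $R=\epsilon^{-1/3}$. This bounds the total variation distance between the two occupation measures, so it covers all Borel $F$.

Both estimates also hold under $\mathbb P(\cdot\mid E)$ for $E\in\mathcal F_0$. Jensen's inequality then gives them when $\omega\mapsto F(\omega,\cdot)$ takes finitely many values. The general case follows by approximation. □

For $s<t$, let $\Gamma_{s,t}$ be the random normal law with mean $\Lambda_s+(t-s)\lambda_s$ and variance $\lambda_s^2\eta_s^2(t-s)^3/3$.

**Proposition 3.3.** *There is $n>2$, depending only on $\overline\eta/\underline\eta$, such that every $\mathcal P^h\otimes\mathcal B(\mathbb R)$-measurable $F\ge0$ satisfies*
$$\mathbb E\int_h^T\lambda_tF_t(\Lambda_t)\,dt\le Ch^{-\frac3{2n}}\Big(\mathbb E\int_h^T\!\!\int_{\mathbb R}F_t(l)^n\,dl\,dt\Big)^{1/n}.\tag{3.2}$$
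*Moreover, uniformly over $\mathcal P^h\otimes\mathcal B(\mathbb R)$-measurable $F$ with $|F|\le1$,*
$$\mathbb E\int_h^T\big[F_t(\Lambda_t)-\Gamma_{t-h,t}(F_t)\big]dt\longrightarrow0\qquad(h\to0).\tag{3.3}$$

*Proof.* We extend $F$ by zero outside $(h,T]$.

*Step 1: rescaling.* Fix $s\le T$ and $r\le h$. The restriction of $F$ to times in $[s,s+r]$ is known at time $s$. The event
$$O=\Big\{\sup_{s\le t\le s+r}|\log(\lambda_t/\lambda_s)|\le1\Big\}$$
satisfies $\mathbb P(O^c)\le C_kr^k$ for every $k$.

Write $d\lambda=\lambda\eta(dB+\alpha\,dt)$, where $\alpha$ is bounded. By Girsanov's theorem,
$$\widehat B_u=r^{-1/2}\Big(B_{s+ru}-B_s+\int_s^{s+ru}\alpha_tdt\Big),\qquad 0\le u\le1,$$
is an $(\mathcal F_{s+ru})$-Brownian motion under a probability $\chi\cdot\mathbb P$ that agrees with $\mathbb P$ on $\mathcal F_s$. Both $\chi$ and $1/\chi$ have bounded moments, and $\mathbb E|\chi-1|\le C\sqrt r$.

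Let $\kappa=e\overline\eta/\underline\eta$. Let $\zeta_u$ be the ratio $\lambda_{s+ru}\eta_{s+ru}/(\lambda_s\eta_s)$, truncated to $[\kappa^{-1},\kappa]$. Define $Y$ from $\zeta$ and $\widehat B$ as in (K). On $O$ the truncation is inactive, so
$$\Lambda_{s+ru}=\Lambda_s+ru\lambda_s+\lambda_s\eta_sr^{3/2}Y_u.\tag{3.4}$$

*Step 2: proof of (3.2).* Set $n=2n_0$. Apply Lemma 3.2(1), under $\chi\cdot\mathbb P$, to the function
$$(u,y,v)\mapsto\frac{\lambda_s^{1/n_0}}{1+v^2}\,F_{s+ru}\big(\Lambda_s+ru\lambda_s+\lambda_s\eta_sr^{3/2}y\big)^2.$$
With $w_t=\chi\lambda_s^{1/n_0}/(1+\dot Y_{(t-s)/r}^2)$, this gives
$$\mathbb E\int_s^{s+r}1_O\,w_tF_t(\Lambda_t)^2dt\le Cr^{1-\frac5{2n_0}}\Big(\mathbb E\int_s^{s+r}\!\!\int F_t(l)^ndl\,dt\Big)^{1/n_0}.$$
All moments of $1/w_t$ are bounded, uniformly in $s,r,t$.

For $j\ge0$, divide $(0,T]$ into $2^j\lceil T/h\rceil$ equal intervals. Their length $r_j$ lies between $2^{-j-1}h$ and $2^{-j}h$. Let $O_j(t)$ and $w^j_t$ be the event and the weight of the interval containing $t$. Write $\|F\|$ for the norm on the right of (3.2). Summing over the intervals with Hölder's inequality gives
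$$\mathbb E\int_0^T1_{O_j(t)}w^j_tF_t(\Lambda_t)^2dt\le Cr_j^{-3/n}\|F\|^2.$$
By continuity of $\lambda$, some $O_j(t)$ occurs. With $O_{-1}(t)=\emptyset$, the Cauchy–Schwarz inequality therefore bounds the left side of (3.2) by
$$C\|F\|\sum_{j\ge0}r_j^{-\frac3{2n}}\Big(\mathbb E\int_0^T\frac{\lambda_t^2}{w^j_t}1_{O_{j-1}(t)^c}\,dt\Big)^{1/2}.$$
The last factor is at most $C$ for $j=0$, and at most $Cr_j$ for $j\ge1$. Since $3/(2n)<1$, (3.2) follows.

*Step 3: proof of (3.3).* Take $r=h$ in Step 1. If $Y_u$ is replaced by $\int_0^u\widehat B$, the right side of (3.4) has conditional law $\Gamma_{s,s+hu}$ under $\chi\cdot\mathbb P$. Lemma 3.2(2) thus gives
$$\Big|\mathbb E\int_s^{s+h}[F_t(\Lambda_t)-\Gamma_{s,t}(F_t)]\,dt\Big|\le h\,\omega(s,h),$$
where
$$\omega(s,h)=C\Big(\sqrt h+\mathbb E\int_0^1(\zeta_u-1)^2du\Big)^{1/3}.$$
We have $|\zeta_u-1|\le C|\eta_{s+hu}-\eta_s|+C|\log(\lambda_{s+hu}/\lambda_s)|$. Translations in time are continuous in $L^2(\mathbb P\otimes dt)$, so $\int_0^T\omega(s,h)\,ds\to0$.

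Fix $\epsilon\in(0,1/2)$. Apply the bound to $F_t1_{\{t\ge s+(1-\epsilon)h\}}$, integrate over $s\in[0,T]$, and divide by $\epsilon h$. This proves (3.3) with $\Gamma_{t-h,t}$ replaced by $\epsilon^{-1}\int_{1-\epsilon}^1\Gamma_{t-uh,t}\,du$.

The total variation distance between $\mathcal N(m,v^2)$ and $\mathcal N(m',v'^2)$ is at most $C(|m-m'|/v+|\log(v'/v)|)$. The means of $\Gamma_{t-uh,t}$ and $\Gamma_{t-h,t}$ differ by $\int_{t-h}^{t-uh}(t-s)\,d\lambda_s$. Using continuity of translations again for the variances, we obtain
$$\mathbb E\int_h^T\|\Gamma_{t-uh,t}-\Gamma_{t-h,t}\|_{TV}\,dt\le C\sqrt\epsilon+o(1),$$
uniformly in $u\in[1-\epsilon,1]$. Let $h\to0$ and then $\epsilon\to0$. □

The Gaussian forecast of the default is described by the announced processes
$$v_t=\frac{\lambda_{t-h}\eta_{t-h}h^{3/2}}{\sqrt3},\qquad N_t=\frac{L-\Lambda_{t-h}-h\lambda_{t-h}}{v_t},\qquad\ell^0_t=\frac{\lambda_{t-h}}{v_t}\varphi(N_t).$$

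**Corollary 3.4.** *There is an announced process $\ell\ge0$ such that*
$$\mathbb E[1_DH_\tau]=\mathbb E\int_h^TH_t\ell_t\,dt$$
*for all announced $H\ge0$. With $m=n/(n-1)$,*
$$\mathbb E\int_h^T\ell_t^m\,dt\le Ch^{-\frac32(m-1)},\qquad\lim_{h\to0}\mathbb E\int_h^T|\ell_t-\ell_t^0|\,dt=0.\tag{3.5}$$
*For every $a>0$ and every admissible $\pi$,*
$$\mathbb E\big[1_D(\pi_\tau^2e^{-aA_\tau})^{1/n}\big]\le C_ah^{-\frac3{2n}}.\tag{3.6}$$

*Proof.* By (2.1) and (3.2) with $F=gH$,
$$\mathbb E[1_DH_\tau]\le Ch^{-\frac3{2n}}\Big(\mathbb E\int_h^TH_t^ndt\Big)^{1/n}.$$
Duality gives $\ell$ and its $L^m$ bound. The same inequality gives (3.6), because $\int\pi_t^2e^{-aA_t}dt\le1/a$.

Now take $H=\operatorname{sgn}(\ell-\ell^0)$. Then
$$\mathbb E\int_h^T|\ell_t-\ell_t^0|dt=\mathbb E\int_h^T\big[\lambda_t\,(gH_t)(\Lambda_t)-\lambda_{t-h}\Gamma_{t-h,t}(gH_t)\big]dt.$$
Replacing $\lambda_t$ and $\lambda_{t-h}$ by $\lambda_{t-h}\wedge R$ costs at most $C(\sqrt h+1/R)$. Apply (3.3), then let $R\to\infty$. □

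### 3.3 Forecasting the default when the volatility is an Itô process

A CRRA investor weights scenarios by her own wealth. The next bound holds under the resulting probability. We freeze the coefficients, as in the parametrix method (see [5]). The insider's drift can be included in the forecast because it has been announced.

**Proposition 3.5.** *Suppose that Assumption 2.2 holds. Let $\theta$ be announced, with $\int_0^T\theta_t^2dt\le a$ for a constant $a\ge1$. Let $\mathbb Q=\mathcal E(\int\theta\,dW)_T\cdot\mathbb P$. Then for every announced $H\ge0$,*
$$\mathbb E_{\mathbb Q}[1_DH_\tau]\le Ca^{12}h^{-3/2}\,\mathbb E_{\mathbb Q}\int_h^TH_t\,dt,$$
*where $C$ does not depend on $a$ or $\theta$.*

*Proof.* Put $h'=ha^{-8}/(2+2T)$. Fix $s\in[0,T]$, $t\in[s+h'/2,s+h']$ and $0<\epsilon\le h'^{3/2}/2$. We work in $\mathbb G^M$ under $\mathbb Q$, where $\widetilde B=B-\rho\int\theta\,du$ is a Brownian motion.

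For $u\in[s,t]$, set
$$r=t-u,\qquad w=(r^3/3+\epsilon^2)^{1/2},\qquad R_u=\frac{L-\Lambda_u}{\lambda_u},\qquad\Delta_u=R_u-r,$$
$$\Xi_u=\frac{\Delta_u}{\eta_u}-\rho\int_u^t(t-z)\theta_z\,dz.$$
The last integral is $\mathcal G^M_s$-measurable, and its modulus is at most $\sqrt a\,w$.

By Itô's formula,
$$d\Delta=R\big(-\eta\,d\widetilde B-\rho\eta\theta\,du+O(1)\,du\big),\qquad d(1/\eta)=dM'+O(1+|\theta|)\,du,$$
where $M'$ is a continuous local martingale with $d\langle M'\rangle\le C\,du$. In $d\Xi$ the terms $\rho r\theta\,du$ cancel, which leaves
$$d\Xi=-r\,d\widetilde B+\Delta\,d(M'-\widetilde B)+O\big(r+|\Delta|(1+|\theta|)\big)du.$$
In particular, $|d\langle\Xi\rangle/du-r^2|\le C(r|\Delta|+\Delta^2)$.

Let $y=\Xi/w$, $\Psi=w^{-1}\varphi(y)$ and $x=|y|+w^{-1/24}$. Since $w\le h'^{3/2}\le a^{-12}$, we have $x\ge1$ and $|\Delta|\le Cwx$. Also $r\le Cw^{2/3}$.

The function $(u,\xi)\mapsto w^{-1}\varphi(\xi/w)$ is annihilated by $\partial_u+\frac12r^2\partial_\xi^2$. Hence the drift of $\Psi$ is at most
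$$C\Psi\Big[x\Big(\frac rw+x(1+|\theta|)\Big)+x^2\Big(\frac{rx}w+x^2\Big)\Big]\le C\Psi x^4\big(w^{-1/3}+|\theta|\big).$$
If $|y|\le w^{-1/24}$, then $x^4\le16w^{-1/6}$. Otherwise, $\Psi x^4\le16|y|^{28}\varphi(y)\le C$. In both cases the drift is at most $k_u(\Psi_u+1)$, where
$$k_u=C\big(r^{-3/4}+r^{-1/4}|\theta_u|\big),\qquad\int_s^tk_u\,du\le Ch'^{1/4}(1+\sqrt a)\le C.$$
Therefore $(\Psi_u+1)\exp(-\int_s^uk)$ is a nonnegative supermartingale. Comparing its values at $u=s$ and $u=t$ gives
$$\mathbb E_{\mathbb Q}\Big[\frac1\epsilon\varphi\Big(\frac{R_t}{\epsilon\eta_t}\Big)\,\Big|\,\mathcal G^M_s\Big]\le Ch'^{-3/2}.$$

Integrate this over $t$ in an open interval $I\subset(s+h'/2,s+h')$. As $t\to\tau$, we have $R_t\sim\tau-t$ and $\eta_t\to\eta_\tau$. So on $\{\tau\in I\}$, the lower limit of the integral as $\epsilon\to0$ is at least $\eta_\tau\ge\underline\eta$. Fatou's lemma yields
$$\mathbb Q(\tau\in I\mid\mathcal G^M_s)\le Ch'^{-3/2}|I|.$$
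On $(s+h'/2,s+h')$, the process $H$ is known at time $s$. For $s\in(h'/4)\mathbb N$, these intervals cover $(h,T]$ with bounded overlap. Summing over them proves the claim. □

## 4 Solving the optimization problems

### 4.1 Logarithmic utility

Let $c_*=(3/(2\pi e))^{1/4}=0.647\ldots$, where $\pi$ is the usual numerical constant.

**Theorem 4.1.** *Under Assumption 2.1, $V_{\log}(h)$ is finite and attained for every $h\in(0,T)$. As $h\to0$,*
$$V_{\log}(h)=\frac{\mu^2}{2\sigma^2}\,\mathbb E[\tau\wedge T]+\mathbb E\Big[1_{\{\tau\le T\}}\log\frac{c_*\,\gamma}{\sigma\,\eta_\tau^{1/2}\,h^{3/4}}\Big]+o(1).$$

*Proof.* *Step 1: the optimal strategy.* Work on $(\Omega\times(h,T],\mathbb P\otimes dt)$. Let $G_t(\cdot)$ be the conditional distribution function of $\Lambda_t$ given $\mathcal P^h$. It is continuous by (3.2). Hence $U_t=G_t(\Lambda_t)$ is uniform on $(0,1)$ and independent of $\mathcal P^h$.

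Write $G_t=G_t(L)$. For announced $H\ge0$,
$$\mathbb E\int_h^T1_{\{t<\tau\}}H_t\,dt=\mathbb E\int_h^TG_tH_t\,dt.$$
Since $G_\tau=U_\tau>0$ on $D$, we have $\ell=0$ almost everywhere on $\{G=0\}$.

Lemma 3.1 with $r=1/2$ gives $\log X^0_{\tau\wedge T}\le\xi-2cA_{\tau\wedge T}$, with $\xi$ integrable. On $D$,
$$\log(1-\gamma\pi_\tau)\le\log(1+|\pi_\tau|e^{-cA_\tau})+cA_\tau,$$
and the first term on the right is integrable by (3.6). Thus $\mathbb E[\log X^\pi]$ is well defined, and it equals $-\infty$ unless $\mathbb E[A_{\tau\wedge T}]<\infty$. When $\mathbb E[A_{\tau\wedge T}]<\infty$,
$$\mathbb E[\log X^\pi]=\mathbb E\int_h^T\Big[G_t\Big(\mu\pi_t-\frac{\sigma^2\pi_t^2}2\Big)+\ell_t\log(1-\gamma\pi_t)\Big]dt,$$
where the last term is read as zero on $\{\ell=0\}$.

As usual for the logarithm [8], we maximize pointwise. For $z\ge0$, let $\psi(z)$ be the maximum over $x$ of $\mu x-\sigma^2x^2/2+z\log(1-\gamma x)$. With $d=1-\gamma\mu/\sigma^2>0$, the maximizer $x(z)$ is given by
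$$1-\gamma x(z)=\tfrac12\Big(d+\sqrt{d^2+4\gamma^2z/\sigma^2}\Big).$$
Set $\widehat\pi=x(\ell/G)$, with $0/0=0$. It satisfies $G\widehat\pi^2\le C(1+\ell)$, so it is admissible and optimal.

We have $\psi'(z)=\log(1-\gamma x(z))$, and therefore
$$\psi'(z)-\tfrac12\log\frac{\gamma^2z}{\sigma^2}=\operatorname{arsinh}\frac{d\sigma}{2\gamma\sqrt z}.$$
Integrating in $z$ gives
$$0\le\psi(z)-\frac{\mu^2}{2\sigma^2}-\frac z2\log\frac{\gamma^2z}{e\sigma^2}\le\frac{d\sigma}\gamma\sqrt z.$$
Consequently,
$$V_{\log}(h)=\frac{\mu^2}{2\sigma^2}\mathbb E[(\tau\wedge T-h)^+]+\frac12\mathbb E\Big[1_D\log\frac{\gamma^2\ell_\tau}{e\sigma^2G_\tau}\Big]+O\Big(\mathbb E\int_h^T\sqrt{\ell_t}\,dt\Big).\tag{4.1}$$

*Step 2: integrability.* By (2.1) and the Burkholder–Davis–Gundy inequality, $\mathbb E[1_DN_\tau^4]\le C$. Integrating over $L$ gives
$$\mathbb E\int_h^T\frac{dt}{1+N_t^2}\le C\,\mathbb E\int_h^Tv_t\,dt\le Ch^{3/2}.$$
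By the Cauchy–Schwarz inequality,
$$\mathbb E\int_h^T\sqrt{\ell_t}\,dt\le\mathbb E[1_D(1+N_\tau^2)]^{1/2}\Big(\mathbb E\int_h^T\frac{dt}{1+N_t^2}\Big)^{1/2}\le Ch^{3/4}.$$
So the remainder in (4.1) tends to zero. Together with (3.5), this bound also gives
$$\mathbb E\Big[1_D\Big((h^{3/2}\ell_\tau)^{-1/2}+(h^{3/2}\ell_\tau)^{m-1}\Big)\Big]\le C.$$
Hence $1_D\log(h^{3/2}\ell_\tau)$ is bounded in $L^2$. So is $1_D\log(h^{3/2}\ell^0_\tau)$, by the bound on $N_\tau$.

*Step 3: the limit.* By (3.5),
$$\mathbb E\big[1_D|1-\ell^0_\tau/\ell_\tau|\big]\le\mathbb E\int_h^T|\ell_t-\ell_t^0|dt\to0.$$
With Step 2, this gives $\mathbb E[1_D\log(\ell_\tau/\ell_\tau^0)]\to0$.

For bounded Borel $f$, (3.5) and the continuity of $g$ give
$$\mathbb E[1_Df(N_\tau)]=\mathbb E\int_h^T\lambda_{t-h}\int f(y)\varphi(y)\,g(\Lambda_{t-h}+h\lambda_{t-h}+v_ty)\,dy\,dt+o(1)\to\mathbb P(\tau\le T)\int f\varphi.$$
By the fourth moment bound, $\mathbb E[1_DN_\tau^2]\to\mathbb P(\tau\le T)$.

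By (2.1) and continuity of translations, $\mathbb E[1_D|\log(\eta_{\tau-h}/\eta_\tau)|]\to0$. Since $\mathbb P(\tau\le h)=O(h)$, the definition of $\ell^0$ now gives
$$\mathbb E[1_D\log\ell_\tau]=\mathbb E\Big[1_{\{\tau\le T\}}\log\frac{c_*^2}{\eta_\tau h^{3/2}}\Big]+o(1).$$

Finally, by (2.1),
$$\mathbb E[1_D\log G_\tau]=\mathbb E\int_h^Tg(\Lambda_t)\lambda_t\log U_t\,dt.$$
By the Cauchy–Schwarz inequality, replacing $g(\Lambda_t)\lambda_t$ by $g(\Lambda_{t-h})\lambda_{t-h}$ costs $o(1)$. The latter is independent of $U$, and $\int_0^1\log u\,du=-1$. So the limit is $-\mathbb P(\tau\le T)$, which cancels the factor $e$ in (4.1).

The bounds in Steps 2 and 3 also show that every term of (4.1) is finite for fixed $h$. □

**Remark 4.2 (the exchange rate).** Suppose instead that there is no notice and that $\pi\ge-\delta$, as in [10]. For large $\delta$, the insider holds $\mu/\sigma^2$ before $\tau$ and $-\delta$ at $\tau$. Her logarithmic value is
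$$\frac{\mu^2}{2\sigma^2}\mathbb E[\tau\wedge T]+\mathbb P(\tau\le T)\log(1+\gamma\delta).$$
By Theorem 4.1, the limit that gives her the same value as a notice $h$ satisfies
$$\delta(h)\sim\frac{c_*}{\sigma\sqrt{\eta_*}}\,h^{-3/4},\qquad\log\eta_*=\mathbb E[\log\eta_\tau\mid\tau\le T].\tag{4.2}$$
The size $\gamma$ of the loss has disappeared. If $\eta$ is constant, so have the drift $b$ and the law of the barrier.

### 4.2 CRRA utility and the threshold 2/3

We write $\asymp$ when the ratio of two quantities stays between positive constants as $h\to0$.

**Theorem 4.3.** *Suppose that Assumptions 2.1 and 2.2 hold.*

1. *For every $p\in(0,1)$, $V_p(h)$ is finite for all $h\in(0,T)$, and $V_p(h)\asymp h^{-3p/4}$.*
2. *If $\rho=0$ and $p\le2/3$, the same holds for $\widetilde V_p$.*
3. *Suppose that $\rho=0$ and that $\lambda$ is adapted to the filtration of $B$. If $p>2/3$, then $\widetilde V_p(h)=+\infty$ for all $h\in(0,T)$.*

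*Proof.* *Lower bound in 1 and 2.* Use the strategy $\widehat\pi$ of Theorem 4.1. By Lemma 3.1, $\mathbb E[1_{D^c}\log X^{\widehat\pi}]\le C$. Hence, for small $h$,
$$\mathbb E[\log X^{\widehat\pi}\mid D]\ge\tfrac34\log(1/h)-C.$$
Jensen's inequality on $D$ gives $V_p(h)\ge ch^{-3p/4}$. This part uses only Assumption 2.1.

*Upper bound in 1 and 2.* In case 1, we put $Z=1$. We have
$$(1-\gamma\pi_\tau1_D)^p\le1+1_D|\pi_\tau|^p.$$
In both cases $Z\,\mathcal E(p\sigma\int\pi\,dW)$ is a local martingale. So (3.1) and $Z^p\le1+Z$ give $\mathbb E[(X^0Z)_{\tau\wedge T}^p]\le C$.

For $j\ge1$, let $\pi^j=\pi1_{\{A<j\}}$. It is announced, and $\int_0^T(\pi^j_t)^2dt\le j$. Let $\mathbb Q_j$ be the probability associated with $\theta=p\sigma\pi^j$ in Proposition 3.5. That proposition gives
$$\mathbb E_{\mathbb Q_j}[1_D(\pi^j_\tau)^2]\le Cj^{13}h^{-3/2}.\tag{4.3}$$
On $D\cap\{j-1\le A_\tau<j\}$, the strategies $\pi$ and $\pi^j$ agree on $[0,\tau]$. By (3.1),
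$$\mathbb E\big[1_D(X^0_\tau Z_\tau|\pi_\tau|)^p\big]\le C\sum_{j\ge1}e^{-cj}\,\mathbb E_{\mathbb Q_j}\big[1_DZ_\tau^p|\pi_\tau^j|^p\big].$$

If $Z=1$, Jensen's inequality and (4.3) bound the $j$-th expectation by $C(j^{13}h^{-3/2})^{p/2}$.

In case 2, $Z$ is a $\mathbb Q_j$-supermartingale because $\rho=0$. Hölder's inequality bounds the $j$-th expectation by
$$\mathbb E_{\mathbb Q_j}\big[1_D|\pi^j_\tau|^{p/(1-p)}\big]^{1-p}.$$
The condition $p\le2/3$ means $p/(1-p)\le2$, so (4.3) gives the same bound as before. Summing over $j$ proves the upper bounds.

*Proof of 3.* Divide $(h,T]$ into $k$ equal intervals. Let $I(L)$ be the first one that maximizes the probability of containing $\tau$, given $L$. Let $q(L)$ be this probability, so that $q(L)\ge\mathbb P(D\mid L)/k$.

The insider announces $\pi=-\sqrt k\,1_{I(L)}$. In the second asset, she replicates
$$Z_t=\frac12+\frac{\mathbb P\big(\tau\in I(L)\mid L,\ (B_s)_{s\le t}\big)}{2q(L)},$$
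with $Z=1$ if $q(L)=0$. This is possible by martingale representation, since $L$ is independent of $B$.

On $\{\tau\in I(L)\}$, we have $Z_\tau\ge1/(2q(L))$, and the default multiplies her wealth by $1+\gamma\sqrt k$. Moreover, $W$ is independent of $(B,L)$ and $A_T\le T$, so $\mathbb E[(X^0_\tau)^p\mid B,L]\ge c$ on this event. Therefore
$$\widetilde V_p(h)\ge ck^{p/2}\,\mathbb E[q(L)^{1-p}]\ge ck^{\frac{3p}2-1}\,\mathbb E\big[\mathbb P(D\mid L)^{1-p}\big].$$
Since $\mathbb P(D)>0$, the right side tends to infinity with $k$. □

### 4.3 CRRA utility with measurable volatility

**Theorem 4.4.**

1. *Under Assumption 2.1 alone, there is $p_0>0$, depending only on $\overline\eta/\underline\eta$, with the following property. For $0<p<p_0$, $V_p(h)$ is finite for all $h\in(0,T)$, and $V_p(h)\asymp h^{-3p/4}$.*
2. *Let $p\in(4/7,1)$ and $h_0\in(0,T)$, and fix $g,\mu,\sigma,\gamma$ as above. There is a model satisfying Assumption 2.1 in which $V_p(h)=+\infty$ for every $h\le h_0$. The strategies that show this depend only on time and on $L$.*

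*Proof of 1.* The lower bound was proved in Theorem 4.3. Put $p_0=2/(n+2)$. For $p<p_0$, there is $r\in(p,1)$ with $pr/(r-p)=2/n$. By Hölder's inequality, Lemma 3.1 and (3.6), for some $a>0$,
$$\mathbb E[1_D(X^0_\tau|\pi_\tau|)^p]\le\mathbb E\big[1_D(X^0_\tau)^re^{cA_\tau}\big]^{p/r}\,\mathbb E\big[1_D(\pi_\tau^2e^{-aA_\tau})^{1/n}\big]^{pn/2}\le Ch^{-3p/4}.$$
The other term, $\mathbb E[(X^0_{\tau\wedge T})^p]$, is bounded by Lemma 3.1. □

For part 2, we use the volatility to steer the intensity towards a random target. That volatility alone can concentrate a law is a classical observation (Fabes and Kenig [7], McNamara [15]). The insider bets on the target by a device borrowed from orthogonal signalling in the Gaussian channel.

**Lemma 4.5.** *For each $q\in(0,1/2)$, there are $K,R\ge2$ with the following property. For every $(y,v)\in[-1,1]^2$ there is a predictable $\zeta$ with values in $\{1,K\}$, measurable in $(y,v)$, such that the processes $\dot Y=v+\int\zeta\,dB$ and $Y=y+\int\dot Y\,du$ satisfy*
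$$\mathbb P\Big(\sup_{u\le1-q^2}|\dot Y_u|\le R,\ \ |Y_{1-q^2}|\le q^3,\ \ |\dot Y_{1-q^2}|\le q\Big)\ge\frac12.$$

*Proof.* For small $s>0$, put $u_3=1-q^2$, $u_2=u_3-s$ and $u_1=u_3-2s$. Define $\zeta$ as follows.

- On $[0,u_1]$, take $\zeta=1$.
- On $(u_1,u_2]$, take $\zeta=K$ until $\dot Y$ reaches $v^*=-Y_{u_1}/s$, and $\zeta=1$ afterwards.
- On $(u_2,u_3]$, take $\zeta=K$ until $\dot Y$ reaches $0$, and $\zeta=1$ afterwards.

Then
$$Y_{u_3}=\int_{u_1}^{u_2}(\dot Y_u-v^*)\,du+\int_{u_2}^{u_3}\dot Y_u\,du.$$
In the two phases that follow the hitting times, the integrands are Brownian motions started at zero and run for a time at most $s$. Choose $s$ so that both stay below $q^3/4$ in modulus with probability at least $3/4$.

In a phase with $\zeta=K$, the process $\dot Y$ is a Brownian motion run at speed $K^2$ until it hits a level. For fixed $s$, the initial distance to that level is bounded in probability, uniformly in $K,y,v$. Hence so is $\sup|\dot Y|$. The lengths of these two phases, and their contributions to $Y_{u_3}$, tend to zero in probability as $K\to\infty$, uniformly in $(y,v)$. It remains to choose $R$ and $K$ large. □

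*Proof of Theorem 4.4(2).* Choose $\alpha\in(0,1/2)$ with $2-7p/2+5\alpha<0$, and then $q\in(0,1/2)$ with $q^\alpha\le1/4$. Let $K$ and $R$ be given by Lemma 4.5. Fix times $h_0<t_1<t_2<t_3<T$. Put $r_j=r_0q^j$, where
$$0<r_0\le1/10,\qquad r_0R<1/2,\qquad r_0^2<\min(t_2-t_1,\,T-t_3).$$

*The target.* Let $W$ and $B$ be independent. Let $\nu$ be an $\mathcal F_0$-measurable integer with $\mathbb P(\nu=j)=2^{-j}$ for $j\ge1$.

On $\{\nu=j\}$, put $r=r_j$ and $k=\lceil(t_3-t_2)/r^2\rceil$. Divide $(h_0,t_1]$ into $k$ equal intervals $I_i$, and $(t_2,t_3]$ into $k$ equal intervals $J_i$. Let $-\xi_i|I_i|^{1/2}$ be the increment of $W$ over $I_i$. Let $i^*$ maximize $\xi_i$, and let $t^*$ be the centre of $J_{i^*}$. The target $t^*$ is known at time $t_1$.

*The intensity.* Take $\lambda_0=1$ and $d\lambda=\zeta\,dB$ until $\lambda$ leaves $(1/2,3/2)$. After that time, take $d\lambda=\lambda\,dB$. Write $Y_t=\Lambda_t-t$, so that $\dot Y=\lambda-1$.

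For $0\le i<j$, on the interval $(t^*-r_i^2,\,t^*-r_{i+1}^2]$, apply the rule of Lemma 4.5 to $(Y/r_i^3,\dot Y/r_i)$ on the time scale $r_i^2$, provided this pair starts in $[-1,1]^2$. In all other cases, take $\zeta=1$. Assumption 2.1 holds, with $2/3\le\eta\le2K$ and $b=-\eta^2/2$.

Condition on $\nu=j$ and on $W$. The following events occur in succession.

- With probability at least $c$, we have $|\dot Y|\le r_0^3/(1+T)$ up to time $t^*-r_0^2$. The first stage then starts in $[-1,1]^2$.
- Each of the $j$ stages succeeds with probability at least $1/2$. At time $t^*-r^2$, we then have $|Y|\le r^3$ and $|\dot Y|\le r$.
- With probability at least $c$, we have $|\dot Y|\le2r$ on $[t^*-r^2,t^*+r^2]$. Hence $|Y|\le5r^3$ on this interval.

Their intersection $E$ has conditional probability at least $c2^{-j}$. On $E\cap\{L\in J_{i^*}\}$, we have $|L-t^*|+5r^3\le r^2$. It follows that $|\tau-L|\le5r^3$.

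*The strategy.* Fix a large $j$, with the corresponding $r$ and $k$, and put $a=\sqrt{2\log k}$. If $L\in J_i$, the insider holds
$$\pi=-\frac a{\sigma|I_i|^{1/2}}\ \text{ on }I_i,\qquad\pi=-r^{-3/2}\ \text{ on }[L-5r^3,L+5r^3].$$
She holds nothing at other times, or if $L\notin(t_2,t_3]$. This strategy is admissible for every $h\le h_0$.

Consider the event on which all of the following hold:

- $\nu=j$ and $L\in J_{i^*}$;
- $\max_i\xi_i\ge(1-\alpha)a$;
- $E$ occurs;
- $W$ oscillates by at most $r^{3/2}$ on $[L-5r^3,L+5r^3]$.

We have $\mathbb P(\max_i\xi_i\ge(1-\alpha)a)\to1$ as $k\to\infty$, and $g$ is bounded below on $[t_2,t_3]$. The last condition has a fixed positive probability and involves only increments of $W$ after $t_1$, on which $\lambda$ does not depend. The event therefore has probability at least $c4^{-j}/k$.

On this event, the first position multiplies the wealth by at least
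$$c\exp(a\xi_{i^*}-a^2/2)\ge ck^{1-2\alpha}.$$
The second position multiplies it by at least $cr^{-3/2}$. Since $k$ is of order $r^{-2}$ and $4^{-j}\ge r^\alpha$,
$$V_p(h)\ge c\,4^{-j}\,k^{-1+p(1-2\alpha)}\,r^{-3p/2}\ge c\,r^{2-7p/2+5\alpha}.$$
The right side tends to infinity with $j$. □

We do not know the best exponent $p_0$ in Theorem 4.4(1). Part 2 shows that Assumption 2.2 cannot be removed from Theorem 4.3(1). Since $4/7<2/3$, it cannot be removed from Theorem 4.3(2) either.

## 5 Numerical illustration

We take $\sigma=0.2$, as in [10], and $\eta=1$, with time measured in years. The table gives the leading term of (4.2), without an error bound.

| Notice $h$ | one trading day | one week | one month | one quarter |
|---|---|---|---|---|
| Equivalent limit, as a multiple of wealth | 205 | 63 | 21 | 9 |

To halve the equivalent limit, the notice must be multiplied by $2^{4/3}\approx2.5$. The simulations of [10] use limits such as $\delta=0.1$ and $\delta=0.5$. For these parameters, a short notice makes the logarithmic value finite but is a much weaker constraint than those limits.
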